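# The Cost of Adaptivity in Robust Learning of Halfspaces under Logconcave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kane and Ma recently obtained near-optimal robust learners for general halfspaces, and for functions of halfspaces, under every logconcave distribution. Their method cuts space repeatedly and re-estimates moments after each cut. We show that every efficient Statistical Query (SQ) algorithm needs such a long sequential process, and for a single halfspace we determine its optimal length.

Suppose that the best halfspace has error at most $\epsilon$. We prove that $r$ rounds of queries cannot guarantee error below $\epsilon^{1-\Omega(1/r)}$ under isotropic logconcave marginals, even with exponentially many queries of superpolynomial accuracy. We also give a polynomial-time algorithm with error $\epsilon^{1-O(1/r)}$. The two bounds match for all $r$ between the orders $\log\log(1/\epsilon)$ and $\log(1/\epsilon)/\log\log(1/\epsilon)$. In particular, a polylogarithmic approximation takes $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds, whereas one round suffices under the Gaussian.

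The lower bound also holds under the standard Gaussian for intersections of two halfspaces, and for weak partial learning of a single noiseless halfspace. Its main ingredient is a logconcave distribution whose boundary is tilted at many scales, with each tilt invisible to low-degree moments until the coarser ones are known.

## 1 Introduction

In agnostic learning, we have access to a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ with arbitrary labels. We seek a hypothesis whose error $\mathrm{err}_D(\hat h)=\Pr[\hat h(x)\ne y]$ is comparable to $\mathrm{opt}$, the smallest error in a given class.

For logconcave marginals, [DKM26] achieve error $O(\mathrm{opt})+\epsilon$ for broad families of multi-index models, using polynomially many statistical queries. Their running time is quasi-polynomial in $1/\epsilon$, and [Zhe26] achieves polynomial time for one halfspace. This work asks how far the *sequential depth* of such learners can be reduced.

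**Definition 1.1 (SQ Algorithm with $r$ Rounds).** A statistical query [Kea98] is a function $q(x,y)\in[-1,1]$. An oracle of tolerance $\tau$ may answer it with any number within $\tau$ of $\mathbf E_D[q]$. An *$r$-round* algorithm accesses $D$ only through $r$ batches of queries. Each batch may depend on the answers to earlier batches.

**Example 1: Halfspaces.** Under the Gaussian, the degree-one Chow parameters determine a halfspace of error $\tilde O(\mathrm{opt})+\epsilon$ [DKS18], so one round is enough. Under logconcave marginals, the guarantee of [DKS18] is about $\sqrt{\mathrm{opt}}$. Localization [ABL17] gave $O(\mathrm{opt})$ for homogeneous halfspaces, but arbitrary thresholds remained open until [DKM26, Zhe26].

**Example 2: Partial Learning.** The central subroutine of [DKM26] is a *weak partial learner*. Here labels lie in $\{0,\pm1\}$, the *weight* of $D$ is $\Pr[y\neq0]$, and error is measured conditionally on $y\ne0$. The subroutine only has to beat random guessing, yet it builds a recursive partition whose depth grows as the weight shrinks.

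> **Question.** Can the guarantees of [DKM26] be obtained in a few rounds? What is the best error achievable in $r$ rounds?

### 1.1 Our Results

Throughout, $\epsilon$ is smaller than a universal constant and $L=\log(1/\epsilon)$.

**Theorem 1.2 (Lower Bound for General Halfspaces).** *There is a constant $c>0$ with the following property. Let $d\ge1/\epsilon$ and $1\le r\le cL/\log L$. Let $\mathcal A$ be a randomized $r$-round algorithm that makes at most $2^{d^{0.3}}$ queries of tolerance at least $d^{-cL/r}$ and outputs an arbitrary hypothesis. Then there are a distribution $D$ with isotropic logconcave marginal and a valid oracle such that some halfspace has error at most $\epsilon$, while $\mathcal A$ has error at least $\epsilon^{1-c/r}$ with probability at least $0.9$.*

The tolerance may always be as small as $d^{-\log L}$, so the theorem covers all algorithms of SQ complexity $\mathrm{poly}(d/\epsilon)$. Our second result shows that the tradeoff is the right one.

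**Theorem 1.3 (Matching Algorithm).** *Let $L^3\le\Gamma\le1/\epsilon$. Suppose that $D$ has isotropic logconcave marginal and some halfspace has error at most $\epsilon$. There is an SQ algorithm with running time $\mathrm{poly}(d/\epsilon)$ and tolerance $\mathrm{poly}(\epsilon/d)$ that achieves error $O(\Gamma\epsilon)$ in $O(L/\log\Gamma+\log L)$ rounds.*

Thus, for $L^3\le\Gamma\le e^{L/\log L}$, **approximation factor $\Gamma$ takes $\Theta(L/\log\Gamma)$ rounds**.

For two other tasks solved in [DKM26], the lower bound holds even when the marginal is a known Gaussian.

**Theorem 1.4 (Lower Bounds under the Gaussian).** *Let $d,r,\mathcal A$ be as in Theorem 1.2. For each item below, there are an instance with marginal $N(0,I)$ and a valid oracle for which the conclusion holds with probability at least $0.9$.*

1. *An intersection of two halfspaces has error at most $\epsilon$, while $\mathcal A$ has error at least $\epsilon^{1-c/r}$.*
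2. *The instance is a partial one of weight at least $\epsilon$ and a homogeneous halfspace has error zero, while $\mathcal A$ has error at least $1/2-\epsilon^{c/r}$.*

**Discussion.** Any SQ algorithm of polynomial complexity with the error guarantees of Theorem 1.4 or 1.5 of [DKM26] needs $\Omega(L/\log L)$ rounds. By Theorem 1.4(2) above, this cost is already incurred by the weak partial learner, before any boosting.

| Class | Marginal | Rounds for error $\epsilon\cdot\mathrm{polylog}(1/\epsilon)$ | Source |
|---|---|---|---|
| General halfspaces | Gaussian | $1$ | [DKS18] |
| Homogeneous halfspaces | Isotropic logconcave | $O(\log L)$ | Lemma 6.5 |
| General halfspaces | Isotropic logconcave | $\Theta(L/\log L)$ | Theorems 1.2, 1.3 |
| Intersections of two halfspaces | Gaussian | $\Omega(L/\log L)$ | Theorem 1.4 |

These lower bounds concern adaptivity and do not limit running time. In Theorem 1.2, the unknown marginal is also accessed through queries. We do not determine whether the additive $\log L$ in Theorem 1.3 is needed, or whether $O(L/\log L)$ rounds suffice for a constant factor.

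**Prior Work on Adaptivity.** SQ rounds correspond to rounds of interaction in locally private learning [KLNRS11]. Daniely and Feldman [DF19] and Dagan and Feldman [DF20] proved lower bounds for non-adaptive learning of halfspaces. Those results concern one round and specially designed marginals on the hypercube. We know of no earlier bound of this kind that separates logconcave marginals from the Gaussian.

### 1.2 Technical Overview

**Hiding One Direction Behind Another.** The target normal is $v_1+\delta v_2+\dots+\delta^{n-1}v_n$ for a random orthonormal frame, and the positive class has mass about $\delta^n$. We arrange that round $j$ reveals only $v_j$. This pattern comes from lower bounds for parallel convex optimization [Nem94]. We enforce it by a conditional version of the moment-matching method of [DKS17].

**The Positive Examples.** Write $z_j=v_j\cdot x$ and $s_j=(s_{j-1}+z_j)/\delta$. Near the target hyperplane all $s_j$ are bounded, and so $z_j$ and $z_{j+1}$ have correlation about $\delta$. A small amount of label noise at each scale cancels this correlation and its higher-degree analogues exactly. At a single scale, the use of a light, spread-out component to hide a small shift appears in [DF20].

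**The Marginal.** A halfspace can cut off such a thin layer only at the edge of the distribution, and that edge itself reveals the normal. We therefore have to cancel the moments of the marginal too, while keeping it logconcave. The correction at level $j$ varies on the scale $\delta^{j-1}$, so its Hessian is enormous. However, the Hessian is large only in the direction of $s_{j-1}$, and only near the edge. We place a convex barrier there, which is too weak to change the density noticeably but curved enough to absorb the correction.

**The Algorithm.** We follow the plan of [Zhe26]: normalize the minority class, pass to a region where the labels are balanced, learn there, and transfer the result back. We implement these steps in few rounds. Normalization uses slab cuts in the spirit of [DKM26], each of which shrinks the mass by a factor $\Gamma^{\Omega(1)}$. Balancing takes $O(1)$ Perceptron updates, and learning takes $O(\log L)$ Newton steps.

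### 1.3 Organization

Section 2 states our main construction. Section 3 turns its moment conditions into a bound on rounds. Section 4 carries out the construction, and Section 5 proves Theorems 1.2 and 1.4. Section 6 proves Theorem 1.3.

## 2 Setup and Statement of the Main Construction

**Notation.** We write $\varphi$ and $\varphi_n$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^n$. The orthonormal Hermite polynomials are $h_b$, and $h_\beta=\prod_i h_{\beta_i}$. We put $z_{<j}=(z_1,\dots,z_{j-1})$, and define $z_{\ge j}$ similarly. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 2.1 (Layered Function).** A bounded, compactly supported $u:\mathbb R^n\to[0,\infty)$ is *$k$-layered* if, for all $1\le j<n$, $0\le a\le k$ and $1\le b\le k$,
$$\int u(z)\,z_j^a\,h_b(z_{j+1})\,dz_{\ge j}=0\quad\text{for almost every }z_{<j}.$$

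We call this the condition *at level $j$*. Replacing $z_j^a$ by $(z_j+t)^a$, where $t$ depends only on $z_{<j}$, gives an equivalent condition.

**Theorem 2.2 (Main Construction).** *There is a universal constant $A$ such that the following holds. Let $k\ge2$, $2\le n\le e^k$ and $R\in[A\sqrt k,2A\sqrt k]$. Set*
$$\delta=e^{-3R^2/4},\qquad s_n(z)=\delta^{-n}\sum_{j=1}^n\delta^{j-1}z_j.$$
*There are a number $p\in[0.25\,\delta^n,0.4\,\delta^n]$ and $k$-layered functions $f,U$ supported in $[-R,R]^n\cap\{s_n\ge0\}$ with these properties. The function $U$ is a probability density. The function $f$ is logconcave, $f\le2\varphi_n$ and $\int f\in[0.1,1]$. For both $\psi=f$ and $\psi=\varphi_n$:*

1. *$pU\le\psi$ and $\int\big|pU-\psi\,\mathbb 1\{0\le s_n\le1\}\big|\le e^{-k}p$.*
2. *$\int pU\,dz_n\le\frac12\int\psi\,dz_n$ for almost every $z_{<n}$.*
3. *For $z\sim U$, the laws of $z_{<n}$ and $-z_{<n}$ are within $e^{-k}$ in total variation.*

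In our hard instances, $\psi$ will describe the marginal and $pU$ the positive examples.

## 3 One Round Reveals One Direction

Let $d$ be large, $\Lambda=d^{0.3}$, $n,k\le\Lambda$ and $\tau=d^{-k/60}$. Call a probability density $U$ on $\mathbb R^n$ *admissible* if it is $k$-layered, bounded by $e^\Lambda$, and supported in $\{\|z\|^2\le\Lambda\}$.

Let $V=(v_1,\dots,v_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Given a law of $(z,y)$, let $D_V^{(j)}$ be the law of $(\sum_{i\le j}z_iv_i+G,\,y)$, where $G$ is an independent standard Gaussian on the orthogonal complement of $v_1,\dots,v_j$. This law depends only on $v_1,\dots,v_j$. The actual input is $D_V=D_V^{(n)}$.

**Theorem 3.1 (Layered Instances Need Many Rounds).** *Suppose that the joint density of $(z,y)$ is $c_y\varphi_n(z)+\sum_ic_{y,i}U_i(z)$, for $O(1)$ labels and $O(1)$ admissible densities $U_i$. Let $\sigma=\sum_{y,i}|c_{y,i}|$. Consider an algorithm with at most $n-2$ rounds and at most $2^{\Lambda}$ queries of tolerance at least $\sigma\tau$. There are a frame $V$ and a valid oracle for $D_V$ such that, with probability at least $0.9$, the output $\hat h$ satisfies*
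$$\Pr_{D_V}[\hat h(x)=-y]\ \ge\ \Pr_{D_V^{(n-1)}}[\hat h(x)=-y]-\sigma\tau.$$

The proof rests on the next lemma. For $z\sim U$, write $U_V^{(j)}$ for the law of $\sum_{i\le j}z_iv_i+G$. The argument adapts the correlation bound of [DKS17]. As in [DKRS23], the tolerance does not depend on a $\chi^2$-divergence.

**Lemma 3.2.** *Fix an admissible $U$, an index $j<n$, the vectors $v_{<j}$, and a function $q:\mathbb R^d\to[-1,1]$. With probability at least $1-\exp(-cd^{1/3})$ over $v_{\ge j}$, the means of $q$ under $U_V^{(n)}$ and $U_V^{(j)}$ differ by at most $\tau$.*

*Proof.* Write $x=(z_{<j},x')$ with $x'\perp v_{<j}$, and let $W$ be the matrix with columns $v_{\ge j}$. Take as reference measure the product of the $z_{<j}$-marginal of $U$ with the standard Gaussian in $x'$. Relative to it, $U_V^{(n)}-U_V^{(j)}$ has density
$$\Psi_W=\sum_{\beta:\ \beta_{>j}\ne0}a_\beta(z_{<j})\,h_\beta(W^\top x'),\qquad a_\beta=\mathbf E_U[h_\beta(z_{\ge j})\mid z_{<j}].$$
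Every term with $|\beta|\le k$ vanishes: if $i+1$ is the last index in the support of $\beta$, apply the condition at level $i\ge j$.

Let $N_t$ be the sum of $\mathbf E[a_\beta^2]$ over the terms with $|\beta|=t$. Parseval's identity and admissibility give
$$\sum_tN_t\le\int\frac{U(z)\,U(z_{\ge j}\mid z_{<j})}{\varphi_{n-j+1}(z_{\ge j})}\,dz\le e^{3\Lambda/2}(2\pi)^{n/2}(2\sqrt\Lambda)^n=:M.$$
Mehler's formula in $m$ variables reads $\sum_\beta\rho^{|\beta|}h_\beta(z)^2=(1-\rho^2)^{-m/2}e^{\rho\|z\|^2/(1+\rho)}$. With $\rho=1/\Lambda$ and Jensen's inequality, it gives $\sum_t\Lambda^{-t}N_t\le4$.

The inner product of the degree-$t$ parts of $\Psi_W$ and $\Psi_{W'}$ pairs their common coefficient tensor through $(W^\top W')^{\otimes t}$. Hence
$$\langle\Psi_W,\Psi_{W'}\rangle\le\sum_{t>k}\|W^\top W'\|^tN_t.$$
This is always at most $M$. It is at most $4d^{-(k+1)/30}\le\tau^2/2$ when $\|W^\top W'\|\le d^{-1/3}$. For fixed $W$, a net argument shows that this condition fails with probability at most $2\cdot9^{2n}e^{-cd^{1/3}}\le e^{-c'd^{1/3}}$.

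Suppose that the set $S=\{W:\langle q,\Psi_W\rangle>\tau\}$ has probability $\pi>0$. By Cauchy–Schwarz,
$$\tau^2\le\big\|\mathbf E[\Psi_W\mid W\in S]\big\|^2\le\tau^2/2+Me^{-c'd^{1/3}}/\pi.$$
Since $M/\tau^2=\exp(O(\Lambda\log d))$, we get $\pi\le\exp(-c''d^{1/3})$. The same argument applies to $-q$. ∎

*Proof of Theorem 3.1.* Consider an ideal run in which queries of round $j$ are answered by their means under $D_V^{(j)}$. In this run, the queries of round $j$ depend only on $v_{<j}$ and the algorithm's coins. The output depends only on $v_{<n-1}$ and the coins, so we treat $\mathbb 1\{\hat h(x)=-y\}$ as a query of round $n-1$.

Apply Lemma 3.2 to every query, label and $U_i$. By a union bound, with probability at least $0.9$ all ideal answers are within $\sigma\tau$ of the means under $D_V$. Fix a frame $V$ for which this holds with probability at least $0.9$ over the coins. Let the oracle give the ideal answer whenever it is valid, and the true mean otherwise. On the event above, the real run equals the ideal run. ∎

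## 4 Constructing Layered Distributions

This section proves Theorem 2.2. Put $\zeta=e^{-R^2/8}$ and $\theta=\sqrt\zeta$. Then $\delta=\zeta^6$, and $\varphi\ge\zeta^4/3$ on $[-R,R]$.

We write $X\lesssim Y$ if $|X|\le A^{Ck}Y$ for a constant $C$ independent of $A$. Since $\zeta\le e^{-A^2k/8}$, we can choose $A$ so large that each bound $X\lesssim\zeta$ below implies $|X|\le\theta$. Likewise, each quantity $O(n\theta)$ below is at most $e^{-k}/100$.

Define linear functions of $z$ by $s_0=0$ and $\delta s_j=s_{j-1}+z_j$. This agrees with the earlier definition of $s_n$. On $[-R,R]^n$ we have the *escape property*
$$s_j\ge R+1\quad\Longrightarrow\quad s_i\ge1/\delta\ \text{ for all }i>j.\tag{1}$$

### 4.1 One-Dimensional Tools

The identity $\sqrt{b!}\,h_b(t)=\mathbf E(t+\mathrm iG)^b$, for $G\sim N(0,1)$, gives $|h_b(t)|\le(|t|+\sqrt b)^b/\sqrt{b!}$. Also $h_b'=\sqrt b\,h_{b-1}$. So for $b\le2k$ we have $h_b,h_b',h_b''\lesssim1$ on $[-2R,2R]$. Hypercontractivity gives $\|h_b\|_4\le3^{b/2}$, and $\Pr[|G|>R-5]\le\zeta^2$. By Hölder's inequality,
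$$\int_{|t|>R-5}|h_bh_{b'}|\,\varphi\lesssim\zeta\qquad(b,b'\le2k).\tag{2}$$

**Lemma 4.1.** *Let $R'\in\{R-4,R\}$ and $\omega(t)=\big(1-(|t|-R'+1)_+^3\big)_+^3$. Let $Y$ be a random variable with $|Y|\le3$ and $\mathbf E|Y|\le4\zeta$. There is a polynomial $q$, with $q,q',q''\lesssim\zeta$ on $[-R,R]$, such that $\nu=\varphi\,\omega\,(1+q)$ is a probability density with the following property. If $S\sim\nu$ is independent of $Y$, then $\mathbf E\,h_b(S-Y)=0$ for $1\le b\le2k$.*

*Proof.* For $0\le b,b'\le2k$, let $M_{bb'}=\int\varphi(s)\omega(s)h_{b'}(s)\,\mathbf E[h_b(s-Y)]\,ds$. By (2) and the derivative bound, every entry of $M-I$ is $\lesssim\zeta$. Hence $M\alpha=(1,0,\dots,0)^\top$ has a solution that differs from $(1,0,\dots,0)^\top$ by $\lesssim\zeta$. Take $1+q=\sum_b\alpha_bh_b$. ∎

Let $g$ be the density obtained for $R'=R$ and $Y=0$. The cutoff $\omega$ is $C^2$ and logconcave, so $g$ has these properties:

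- It is supported on $[-R,R]$, and $h_0,\dots,h_k$ are orthonormal under it.
- $g\le(1+\theta)\varphi$ everywhere, and $g\ge(1-\theta)\varphi\ge\zeta^4/4$ on $[1-R,R-1]$.
- $g,g',g''=O(1)$, and $(-\log g)''\ge1/2$ on $(-R,R)$.

Write $g_n(z)=\prod_jg(z_j)$.

We also need $C^2$ functions $\chi_0,\dots,\chi_k$ supported on $[2,3]$ with
$$\int\chi_a(t)\,t^{a'}dt=\mathbb 1\{a=a'\}\quad(0\le a,a'\le k),\qquad\chi_a,\chi_a',\chi_a''\lesssim1.$$
To obtain them, multiply the weight $(t-2)_+^3(3-t)_+^3$ by the polynomials dual to $1,t,\dots,t^k$ under that weight. Expanding in Legendre polynomials shows that the coefficients of a degree-$k$ polynomial are at most $e^{O(k)}$ times its $L_2$ norm on $[2.25,2.75]$. So the inverse Gram matrix has norm $e^{O(k)}$, which gives the stated bounds.

### 4.2 A Layered Logconcave Marginal

**Lemma 4.2.** *Let $\Omega=\{z\in(-R,R)^n:\ s_j>4-R\text{ for }j<n,\ s_n>0\}$. There is a $k$-layered logconcave function $f$ that vanishes outside $\Omega$, equals $(1\pm O(n\theta))g_n$ on $\Omega$, and has $\int f\in[0.1,1]$.*

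We start from $g_n$ with one barrier per level, compute by how much each moment condition fails, and cancel the failure. Each correction is placed where the escape property applies, so that different levels do not interact.

*Proof.* Define
$$F(s)=\mathbb 1\{s>4-R\}\,e^{-\zeta(R+2-s)_+^2},\qquad B(z)=g_n(z)\prod_{j=1}^{n-1}F(s_j)\;\mathbb 1\{s_n>0\}.$$
Let $\Pi_j=\prod_{1\le i<j}g(z_i)F(s_i)$, a function of $z_{<j}$.

*The defects.* For $j<n$ and $1\le b\le k$, put
$$m_{jb}(t)=\int h_b(z_{j+1})\prod_{i>j}g(z_i)\prod_{j<i<n}F(s_i)\;\mathbb 1\{s_n>0\}\,dz_{>j},$$
where the recursion for $s_i$ starts from $s_j=t$. Then $|m_{jb}|\le1$. For $t\ge R+1$, property (1) gives $m_{jb}(t)=\int h_bg=0$. Substituting $z_j=\delta t-s_{j-1}$, we obtain
$$\int B\,(\delta s_j)^ah_b(z_{j+1})\,dz_{\ge j}=\Pi_j\,\Delta_{jab}(s_{j-1}),\tag{3}$$
where
$$\Delta_{jab}(s)=\delta\int_{4-R}^{R+1}g(\delta t-s)\,(\delta t)^aF(t)\,m_{jb}(t)\,dt.$$
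The function $\Delta_{jab}$ is $C^2$ and vanishes for $s\ge R+1$. It and its first two derivatives are $\lesssim\delta$.

*The corrections.* On $\Omega$, define
$$e_j=-\frac1{g(z_j)}\sum_{a=0}^k\sum_{b=1}^k\Delta_{jab}(s_{j-1})\,\chi_a(s_{j-1}+z_j)\,h_b(z_{j+1}),\qquad f=B\prod_{j=1}^{n-1}(1+e_j).$$
If $e_j\ne0$, then $4-R<s_{j-1}<R+1$ and $\delta s_j\in[2,3]$, so $|z_j|\le R-1$. View $e_j$ as a function of $(s_{j-1},z_j,z_{j+1})$. It and its partial derivatives of order at most two are then $\lesssim\delta\zeta^{-4}=\zeta^2$. Since also $F\ge1-\theta$ on $(4-R,\infty)$, we have $f=(1\pm O(n\theta))g_n$ on $\Omega$.

*The moment conditions.* If $e_j\ne0$, then $s_j\ge2/\delta$. By (1), all later corrections vanish, and the barriers from index $j$ onward equal $1$. Therefore $f=B+\sum_jBe_j$, with
$$Be_j=-\Pi_j\sum_{a,b}\Delta_{jab}(s_{j-1})\,\chi_a(\delta s_j)\,h_b(z_{j+1})\prod_{i>j}g(z_i).$$
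At level $j$, this term cancels (3) exactly. At a level $i<j$ it contributes zero, by integrating over $z_{j+1}$. At a level $i>j$ it contributes zero, by integrating over $z_{i+1}$. So $f$ is $k$-layered.

The same formula gives $\int f=\int B\le1$. Since $B=g_n$ when $z_1\ge1$, we have $\int f\ge0.1$.

*Logconcavity.* The set $\Omega$ is convex. Along any line in $\Omega$, the function $-\log f$ is $C^1$ and piecewise $C^2$. Its second derivative in direction $\xi$ is at least
$$\frac{\|\xi\|^2}2+2\zeta\sum_{j=1}^{n-1}\mathbb 1\{s_j(z)<R+2\}\,s_j(\xi)^2-\theta\zeta\sum_{j=1}^{n-1}\mathbb 1\{s_{j-1}(z)\le R+1\}\big(s_{j-1}(\xi)^2+\xi_j^2+\xi_{j+1}^2\big).$$
The three terms come from $g_n$, the barriers and the corrections. Barrier $j-1$ dominates the term $s_{j-1}(\xi)^2$, and $s_0(\xi)=0$. The first term dominates the remaining negative terms. So the expression is nonnegative. ∎

### 4.3 Layered Positive Examples

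**Lemma 4.3.** *Let $p_0=\varphi(0)\delta^n$ and $T=\{z:|s_j|<R-4\text{ for all }j<n\}$. There is a $k$-layered probability density $U$, vanishing almost everywhere outside $\Omega$, with $U(T)\ge1-n\zeta$ and the following properties.*

1. *On $T$, we have $p_0U\le(1+O(n\theta))\,g_n\mathbb 1\{0\le s_n\le1\}$. Outside $T$, we have $p_0U\le\theta g_n$.*
2. *Under $U$, the vector $(s_1,\dots,s_{n-1})$ is within $O(n\theta)$ of a standard Gaussian in total variation.*

*Proof.* We define the ingredients backwards. Let $Y_n$ be uniform on $[0,\delta]$. For $j=n-1,\dots,1$, apply Lemma 4.1 with $R'=R-4$ and $Y=Y_{j+1}$ to obtain $S_j\sim\nu_j$. Let $Y_j$ equal $\delta S_j$ with probability $1-\zeta$, and be uniform on $[2,3]$ otherwise. Then $|Y_j|\le3$ and $\mathbf E|Y_j|\le4\zeta$, so the recursion can continue.

For $0\le a\le k$ and $1\le b\le k$, put $\kappa_{jab}=\mathbf E[(\delta S_j)^ah_b(Y_{j+1}-S_j)]$. Lemma 4.1 and the parity of $h_b$ give $\kappa_{j0b}=0$. For $a\ge1$ we have $\kappa_{jab}\lesssim\delta$. Therefore
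$$\rho_j(t,t')=g(t')\Big(\mathbb 1_{[2,3]}(t)-\frac{1-\zeta}\zeta\sum_{a,b}\kappa_{jab}\,\chi_a(t)\,h_b(t')\Big)$$
lies between $0$ and $2g(t')\mathbb 1_{[2,3]}(t)$. It is a probability density whose first marginal is uniform on $[2,3]$.

Let $U$ be the law of the following process, in which $z_j=\delta s_j-s_{j-1}$.

- At step $j<n$, with probability $1-\zeta$, draw $s_j\sim\nu_j$ and continue.
- Otherwise, draw $(\delta s_j,z_{j+1})\sim\rho_j$, draw $z_{j+2},\dots,z_n$ independently from $g$, and stop.
- If step $n$ is reached, draw $s_n$ uniformly from $[0,1]$.

By (1), the output lies in $\Omega$ almost surely. It lies in $T$ exactly when step $n$ is reached, which has probability $(1-\zeta)^{n-1}$. Property 2 follows because $\nu_j\le(1+\theta)\varphi$.

*The moment conditions.* Condition on $z_{<j}$ and on whether step $j$ is reached. If it is not reached, then $z_{j+1}\sim g$ independently of $z_{\le j}$, and the condition at level $j$ holds. If it is reached and the process continues, then $\delta s_{j+1}$ is distributed as $Y_{j+1}$, independently of $s_j$. This branch contributes $(1-\zeta)\kappa_{jab}$ to the mean of $(\delta s_j)^ah_b(z_{j+1})$. The stopping branch contributes $-(1-\zeta)\kappa_{jab}$. So $U$ is $k$-layered.

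*The density bounds.* On $T$,
$$U\le\delta^{-n}\prod_{j<n}\nu_j(s_j)\;\mathbb 1\{0\le s_n\le1\}.$$
Where the right side is nonzero, $|z_1|\le\delta R$ and $|z_{j+1}+s_j|\le\delta R$. Hence
$$\varphi(0)\le(1+O(\theta))g(z_1),\qquad\nu_j(s_j)\le(1+O(\theta))g(z_{j+1}).\tag{4}$$
Multiplying these inequalities gives the bound on $T$.

The stopping step $j$ is determined by $z$, as the first index with $s_j\ge2/\delta$. On the corresponding set,
$$U\le2\delta^{1-j}\prod_{i<j}\nu_i(s_i)\prod_{i>j}g(z_i).$$
Use (4) to produce the factors $g(z_1),\dots,g(z_{j-1})$, and bound the one remaining factor by $1$. Since $|z_j|\le R-1$, we also have $1\le4\zeta^{-4}g(z_j)$. Thus $p_0U\le O(\delta^2\zeta^{-4})g_n\le\theta g_n$. ∎

*Proof of Theorem 2.2.* Take $f$ and $U$ from Lemmas 4.2 and 4.3. For either choice of $\psi$, we have $g_n\le(1+O(n\theta))\psi$ on $\Omega$. So $p=(1-Cn\theta)p_0$ satisfies $pU\le\psi$ for a suitable $C$, and $pU\le\psi/2$ outside $T$.

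Under $\varphi_n$, the variable $s_n$ has standard deviation at least $\delta^{-n}$. So the slab $\{0\le s_n\le1\}$ has $\psi$-mass at most $(1+O(n\theta))p_0$. Its $U$-mass is at least $1-n\zeta$. Together with $pU\le\psi$, this proves item 1.

Membership in $T$ depends only on $z_{<n}$, so item 2 holds outside $T$. On $T$, the variable $z_n$ ranges over an interval of length $\delta$ under $U$, and thus $\int pU\,dz_n\le\delta\prod_{j<n}g(z_j)$. On the unit interval of values of $z_n$ with $\delta s_n\in[2,3]$, we have $\psi\ge(\zeta^4/8)\prod_{j<n}g(z_j)$. Item 2 follows because $\delta=\zeta^6$.

Item 3 follows from Lemma 4.3(2), since $z_{<n}$ is a linear function of $(s_1,\dots,s_{n-1})$. ∎

## 5 Proofs of Theorems 1.2 and 1.4

Set $n=r+2$ and $k=\lfloor L/(A^2n)\rfloor$. If the constant $c$ in the theorems is small enough, then $k\ge L/(6A^2r)\ge\log L$, and so $n\le e^k$.

Choose $R$ so that $\delta^n=\epsilon e^k/4$. Then $R^2=\frac4{3n}(L-k+\log4)$ lies in $[A^2k,4A^2k]$, and Theorem 2.2 applies. The densities used below are bounded by $e^{O(L)}$ and supported in $\{\|z\|^2=O(L)\}$. They are admissible because $d\ge1/\epsilon$. Finally, $\tau\le\epsilon^2$ and $3\tau\le d^{-cL/r}$.

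*Proof of Theorems 1.2 and 1.4(1).* Take $\psi=f$ and $\psi=\varphi_n$, respectively. Draw $z$ with density $\psi/\int\psi$, and set $y=1$ with probability $pU(z)/\psi(z)$ and $y=-1$ otherwise. Then
$$\pi:=\Pr[y=1]=p\Big/\!\int\psi\ \in\ [\epsilon e^k/16,\ \epsilon e^k].$$
By item 1 of Theorem 2.2, the slab $\{0\le s_n\le1\}$ has error at most $e^{-k}\pi\le\epsilon$. It is an intersection of two halfspaces. On the support of $f$, it agrees with the single halfspace $\{s_n\le1\}$.

When $\psi=f$, the moment conditions show that $z_2,\dots,z_n$ have mean zero and variance one, and that all coordinates are uncorrelated. The density of $z_1$ is bounded by a constant, so its variance is $\Omega(1)$. We standardize $z_1$. This preserves layeredness, admissibility and item 2, and it makes the marginal of $D_V$ isotropic and logconcave.

The two labels have densities $\pi U$ and $\psi/\int\psi-\pi U$. So Theorem 3.1 applies with $\sigma\le3$. By item 2, under $D_V^{(n-1)}$ the label $-1$ is at least as likely as $+1$ at almost every point. Every hypothesis therefore has error at least $\pi$ under that distribution. Hence, with probability at least $0.9$,
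$$\mathrm{err}_{D_V}(\hat h)\ge\pi-3\tau\ge\epsilon e^k/20\ge\epsilon^{1-c/r}.\qquad∎$$

*Proof of Theorem 1.4(2).* Give label $+1$ the density $pU(z)$, label $-1$ the density $pU(-z)$, and label $0$ the rest of $\varphi_n$. The first two are supported on opposite sides of $\{s_n=0\}$, and each is at most $\varphi_n$. So this is a valid instance of weight $2p\ge\epsilon$, and $\mathrm{sign}(s_n)$ makes no errors.

The density $U(-z)$ is also admissible, so Theorem 3.1 applies with $\sigma=4p$. By item 3, every hypothesis has $\Pr[\hat h(x)=-y]\ge p(1-e^{-k})$ under $D_V^{(n-1)}$. Dividing by the weight, the error under $D_V$ is at least $1/2-e^{-k}-2\tau\ge1/2-\epsilon^{c/r}$. ∎

## 6 A Matching Algorithm

Let $\mu$ be the marginal, $\mu_P$ its conditioning on a set $P$, and $H$ a halfspace of error at most $\epsilon$. Write $p=\mu(H)$. After one query and a possible flip of the labels, we may assume $p\le2/3$. If $\Pr[y=1]\le\Gamma\epsilon$, we output the constant $-1$. So assume $p\ge\Gamma\epsilon/2$.

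> **Algorithm 1.**
> 1. While the positive examples in the current region are very thin in some direction, restrict to a slab around them (Lemma 6.3).
> 2. Normalize the positive examples, and run the Perceptron to find a region with balanced labels (Lemma 6.4).
> 3. Learn a halfspace on this region by Newton steps (Lemma 6.5), and output it.

Every set on which we condition has mass at least $\epsilon$. So all changes of coordinates have condition number $\mathrm{poly}(1/\epsilon)$. After truncating $x$ at radius $\mathrm{poly}(d/\epsilon)$, one round of tolerance $\mathrm{poly}(\epsilon/d)$ estimates the masses, vectors and matrices below to error $\epsilon^{10}$. All our inequalities absorb such errors, and we omit them. The notation $o(1)$ refers to $\epsilon\to0$.

### 6.1 Geometric Tools

Call a logconcave law *well-scaled* if its mean has norm $O(1)$ and its covariance is $\Theta(I)$. We use the following standard facts; see [LV07] and Section 2 of [Zhe26].

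**Fact 6.1.** *Marginals and convex restrictions of logconcave laws are logconcave. Moreover:*

1. *An isotropic logconcave $Z\in\mathbb R$ has density at most $1$, $\Pr[Z\ge0]\ge1/e$, and $\Pr[|Z|>t]\le e^{1-t}$. Hence $\mathbf E[|Z|^i\mathbb 1_E]\le C\eta\log^i(e/\eta)$ for $i\le2$ and $\Pr[E]\le\eta\le1$.*
2. *In dimension at most three, a well-scaled density is at most $Ce^{-c\|x\|}$. It is at least $c$ on a ball of radius $c$ around its mean.*
3. *A logconcave law is well-scaled if and only if its restriction to a given convex set of probability $\Omega(1)$ is well-scaled.*

The next estimate is the argument behind the local-to-global bound of [Zhe26]. We include its short proof.

**Lemma 6.2.** *Let $\mu'$ be logconcave and $H=\{Z\ge0\}$, where $Z=w\cdot x+a$ and $\|w\|=1$. Suppose that $\mu'_H$ is well-scaled, and let $\pi=\mu'(H)$. On every plane containing $w$, the marginal of $\mu'$ has density $f(x)\le C\pi\exp(C|Z(x)|-c\|x\|)$.*

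*Proof.* On $H$ this follows from Fact 6.1(2). That fact also gives $f(x_0)=\Theta(\pi)$ and $Z(x_0)\ge c$ at the mean $x_0$ of $\mu'_H$. For $x\notin H$, put $s=c/(c+|Z(x)|)$. Then $x_1=(1-s)x_0+sx$ lies in $H$. By logconcavity,
$$f(x)\le f(x_0)\big(f(x_1)/f(x_0)\big)^{1/s}\le C\pi\big(Ce^{-cs\|x\|}\big)^{1/s}.\qquad∎$$

### 6.2 Finding a Balanced Region

**Lemma 6.3.** *In $O(L/\log\Gamma)$ rounds we can find a convex set $P$ with $\mu(P\cap H)\ge p/2$ and $\mu_P(H)\le2/3$, together with coordinates in which $\mu_{P\cap H}$ has mean $o(1)$ and covariance $I+o(1)$.*

*Proof.* Let $\lambda=\Gamma^{-1/8}$, and start from $P=\mathbb R^d$. In each iteration, make $\mu_P$ isotropic and query the mean and covariance of the positively labeled points in $P$.

Put $\pi=\mu_P(H)\ge\epsilon$. The mislabeled points have conditional mass at most $\epsilon/\mu(P)=O(\pi/\Gamma)$. By Fact 6.1(1), our estimates differ from the mean and covariance of $\mu_{P\cap H}$ by $O(L^2/\Gamma)=o(\lambda^2)$, in Euclidean and operator norm. If all estimated eigenvalues exceed $\lambda^2$, we normalize using these estimates and stop.

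Otherwise, let $v$ be a unit eigenvector with eigenvalue at most $\lambda^2$. Intersect $P$ with a slab normal to $v$, centered at the estimated mean, whose $\mu_P$-mass is in $[\sqrt\lambda,2\sqrt\lambda]$. One round over a grid of widths finds such a slab.

The slab has half-width at least $\sqrt\lambda/2$, while $v\cdot x$ has standard deviation at most $2\lambda$ under $\mu_{P\cap H}$. So the cut removes at most an $\exp(-c/\sqrt\lambda)=o(1/L)$ fraction of $P\cap H$. Chebyshev's inequality and the density bound give $\pi=O(\lambda)$ before the cut. Hence $\pi=O(\sqrt\lambda)\le2/3$ after it.

Each cut multiplies $\mu(P)$ by at most $2\sqrt\lambda$. During the first $O(L)$ cuts, $\mu(P\cap H)$ stays above $p/2\ge\epsilon$. So the process stops after $O(L/\log\Gamma)$ cuts. ∎

**Lemma 6.4.** *In $O(1)$ further rounds we can find a convex set $Q$ with $\mu(Q\cap H)\ge p/6$ and $c\le\mu_Q(H)\le5/6$.*

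*Proof.* Work under $\mu_P$ in the coordinates of Lemma 6.3. Write $H=\{Z\ge0\}$ with $Z=w\cdot x+a$ and $\|w\|=1$. By Fact 6.1(2), $a\ge c$. We know $\pi=\mu_P(H)$ up to a factor $1+o(1)$.

For a set $K$, let $G=\mathbf E[x\mathbb 1_K]$ and $N=\mathbf E[(1+|Z|)\mathbb 1_{K\setminus H}]$. Outside $H$ we have $-w\cdot x=a+|Z|$, so
$$-w\cdot G\ge cN-C\pi.$$
Apply Lemma 6.2 in a plane containing $w$ and $G$. The points of $H$, and the points where $\|x\|$ exceeds a large constant times $|Z|$, contribute $O(\pi)$ to $\mathbf E\|x\|$ in this plane. Therefore $\|G\|\le C(N+\pi)$. It follows that there is a constant $C_0$ such that
$$\mu_P(K)\ge C_0\pi\quad\Longrightarrow\quad-w\cdot G\ge\max\{c\|G\|,\pi\}.$$

Start with $v=0$, and let $K=\{v\cdot x\ge0\}$. While the estimated ratio $\mu_P(K)/\pi$ exceeds $2C_0$, update $v\leftarrow v-G/\|G\|$. Since $v\cdot G\ge0$, after $t$ updates we have $ct\le w\cdot v\le\|v\|\le\sqrt t$. So after $O(1)$ updates, $\mu_P(K)=O(\pi)$.

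By Fact 6.1(1), $K$ contains at least a third of the mass of $P\cap H$. If $\mu_P(K)<1.2\pi$, use one round over a grid to move its boundary outward until its mass is in $[1.2\pi,1.4\pi]$. Take $Q=P\cap K$. ∎

### 6.3 Learning a Balanced Halfspace

We represent a halfspace as $\{w\cdot X\ge0\}$, where $X=(x,1)$ and the first $d$ coordinates of $w$ form a unit vector. It is *balanced* if both sides have mass $\Omega(1)$.

**Lemma 6.5.** *Let the marginal be isotropic logconcave. Let $H=\{w\cdot X\ge0\}$ be balanced and have error at most a given $\eta$, where $\epsilon\le\eta=o(1/L)$. In $O(\log L)$ rounds we can find $v$ with $\|v-w\|=O(\eta L)$.*

*Proof.* Consider a marginal of dimension at most three that contains the normal of a balanced halfspace. Apply Fact 6.1(2,3) to the two sides and use logconcavity between their means. This gives:

$(*)$ The density is at least $c$ on a ball of radius $c$ whose center lies on the boundary and has norm $O(1)$.

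*Warm start.* Fix a small constant $\gamma$. The convex loss $\mathbf E(1-y\,v\cdot X/\gamma)_+$ is $(1/\gamma)$-Lipschitz in $v$. Its value at $w$ is $O(\gamma+\sqrt\eta/\gamma)=O(\gamma)$, and $\|w\|=O(1)$. So $O(\gamma^{-4})$ rounds of projected subgradient descent give a halfspace that disagrees with $H$ on mass $O(\gamma)$. In the plane of the two normals, they disagree on area $O(\gamma)$ of the disk in $(*)$. Hence $\|v-w\|=O(\gamma)$ after normalization.

*Smoothness of sections.* Suppose $\|v-w\|\le b$, with $b$ below a small constant. Then $v$ is balanced too. Put $t=v\cdot X$, let $x'$ be the component of $x$ orthogonal to its normal, and let $X'=(x',1)$. Let $f(t,\xi)$ be the joint density of $t$ and any orthogonal projection $\xi$ of $x'$ of dimension at most two. We claim that
$$\int|f(t,\xi)-f(0,\xi)|\,d\xi\le C|t|.\tag{5}$$

Each section has mass at most $1$, so it suffices to treat small $|t|$. Let $(0,\xi_0)$ be the center in $(*)$, and let $\{t_1,t_2\}=\{0,t\}$. Choose a point $(t_3,\xi_0)$ in that ball so that $t_2=(1-s)t_1+st_3$ with $0\le s=O(|t|)$. Interpolate from $(t_1,\xi)$ towards $(t_1,\xi_0)$ and towards $(t_3,\xi_0)$. For $i=1,2$, logconcavity and $f\le C$ give
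$$f\big(t_i,(1-s)\xi+s\xi_0\big)\ge f(t_1,\xi)^{1-s}c^s\ge(1-O(s))f(t_1,\xi).$$
So both sections dominate a common function that has a $1-O(s)$ fraction of the mass of $f(t_1,\cdot)$. Thus $\int(f(t_1,\cdot)-f(t_2,\cdot))_+=O(|t|)$. Exchanging $t_1$ and $t_2$ proves (5).

By Cauchy–Schwarz, (5) and Fact 6.1(2), for every $M\ge0$,
$$\int_{1+\|\xi\|\ge M}(1+\|\xi\|)^2\,|f(t,\xi)-f(0,\xi)|\,d\xi\le C\sqrt{|t|}\,e^{-cM}.\tag{6}$$

*Newton step.* Write $H=\{t+u\cdot X'\ge0\}$, where $\|u\|=O(b)$. Let $J$ be the integral of $X'X'^\top$ against the section at $t=0$ of the density of $(t,x')$. By $(*)$ and Fact 6.1(2), $J=\Theta(I)$. In one round, query
$$\hat J=b^{-1}\mathbf E[X'X'^\top\mathbb 1\{0\le t\le b\}],\qquad\hat g=\mathbf E[(\mathbb 1\{y=1\}-\mathbb 1\{t\ge0\})X'].$$
Testing against unit vectors involves only marginals of the kind in (6). Taking $M=0$ gives $\|\hat J-J\|=O(\sqrt b)$.

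Replacing $\mathbb 1\{y=1\}$ by $\mathbb 1_H$ changes $\hat g$ by $O(\eta L)$. The result is the signed integral of $X'$ over $t$ from $-u\cdot X'$ to $0$. Replacing each section by the one at $t=0$ turns this integral into $Ju$. Its domain satisfies $|t|\le Cb(1+\|\xi\|)$, so by (6) the replacement costs at most
$$C\int\sqrt{|t|}\,e^{-c|t|/b}\,dt=O(b^{3/2}).$$

Thus $\hat u=\hat J^{-1}\hat g$ satisfies $\|\hat u-u\|=O(b^{3/2}+\eta L)$. We replace $v$ by the normalization of $t+\hat u\cdot X'$. The recursion $b\leftarrow C(b^{3/2}+\eta L)$ reaches $O(\eta L)$ in $O(\log L)$ steps. ∎

*Proof of Theorem 1.3.* Find $Q$ by Lemmas 6.3 and 6.4, and make $\mu_Q$ isotropic. The noise rate on $Q$ is at most $\eta=\epsilon/\mu(Q)=O(\epsilon/p)=O(1/\Gamma)$. Lemma 6.5 gives $v$ with $\|v-w\|\le b=O(\epsilon L/p)$.

By Fact 6.1(3), applied twice, $\mu_H$ is well-scaled in these coordinates. Apply Lemma 6.2 to $\mu$ in the plane of the two normals. The two halfspaces can disagree only where $|w\cdot X|\le b(1+\|x\|)$, and there the density is at most $Cpe^{-c\|x\|}$. Integrating, they disagree on $\mu$-mass $O(pb)=O(\epsilon L)$.

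So the output has error $O(\Gamma\epsilon)$ in all cases, and the number of rounds is $O(L/\log\Gamma+\log L)$. ∎
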